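# Lossless Caching for Federated Learning with Noisy Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Caching lets slow federated learning (FL) clients work on an older global model. This shortens each iteration but changes the algorithm being run. We show that the change can be avoided cheaply when the server adds enough noise to its aggregate and every client can process one model per iteration. Our executor uses stale updates, yet its output has *exactly* the distribution of synchronous training, for arbitrary losses, local solvers and server optimizers.

Suppose that updates are clipped to unit norm, the noise is Gaussian with standard deviation $\sigma$, and client $k$ has weight $d_k$ and cache age $s_k\le S$. Put $A=\sigma^{-1}\sum_kd_k\sqrt{s_k}$. Then $N$ rounds take at most $(1+40A)^2N+6S$ iterations in expectation. Among executors that advance one model by one round per iteration, the optimal worst-case ratio of iterations to rounds is $1+\Theta(A)$ for $A\le1$. We determine it up to logarithmic factors otherwise, and exactly when $S=1$.

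With a trusted server and sufficiently many rounds at a fixed privacy budget, $(1+\gamma)N$ iterations suffice while everything published, including discarded models, remains differentially private. The Gaussian privacy parameter grows by a factor $O(\sqrt{\log(2S)/\gamma})$. In the high-privacy regime, this dependence on $\gamma$ is necessary.

## KEYWORDS

Federated learning, caching, stragglers, exact simulation, differential privacy

## 1 INTRODUCTION

In federated learning (FL) [12], a server repeatedly sends a global model to its clients and aggregates their updates. A synchronous round lasts as long as the slowest round trip. Liu et al. [10] proposed to shorten it by *caching*: selected clients start from the previous global model, so that their communication overlaps with their computation. For FedAvg with smooth convex losses, their bound on the number of iterations grows by a factor $1+d_{\rm cache}$, where $d_{\rm cache}$ is the data share of these clients. They leave non-convex losses, other algorithms and compression for future work.

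These extensions share one difficulty. A cached algorithm is a different algorithm, so each combination of loss, solver and optimizer needs a new analysis. We therefore ask whether a cache-enabled system can produce the very distribution that synchronous training would have produced, and how many extra iterations that takes. Such a system would inherit every guarantee on the synchronous output.

The answer depends on how well the randomness of the aggregator masks the slow clients. Differentially private FL [13] already adds noise for the purpose of masking clients. A round computed without a straggler is then nearly a valid sample of the true round. The server can run ahead, check its work when the stale updates arrive, and roll back occasionally.

**Contributions.** We assume that each client can process one model per iteration, and we do not charge for server computation.

- We design *ExactCache*, which reproduces any synchronous algorithm exactly in distribution. Its ratio of iterations to rounds is asymptotically at most $(1+40\alpha)^2$, where $\alpha$ measures the influence of stale clients in Hellinger distance (Theorem 1). No smoothness or convexity is needed.
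- For clipped updates with Gaussian noise $\sigma$ and the one-iteration caches of [10], we show that the *optimal worst-case ratio is exactly* $2\Phi(d_{\rm cache}/2\sigma)$, where $\Phi$ is the standard normal distribution function (Theorem 2).
- For the same algorithms and arbitrary cache ages, we prove *worst-case lower bounds against all branching and rollback strategies*. They match the overhead of ExactCache up to constants for $\alpha\le1$, and up to logarithms otherwise (Theorem 3).
- Rollbacks can leak information. For a trusted server and sufficiently many rounds, we give a lossless executor whose *entire public behavior is private* (Theorem 4). We also show that privacy must deteriorate as the overhead tends to zero (Theorem 5).

The main technical obstacle is that clients have many different ages. The upper bound must not lose a constant factor at each age scale. The lower bound must show that the same discarded work cannot pay for all scales at once.

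**Organization.** Section 2 reviews related work, and Section 3 describes the system and the algorithm. Section 4 analyzes the number of iterations. Section 5 treats wall-clock time and privacy, and Section 6 concludes.

## 2 RELATED WORK

**Stale updates and stragglers.** CacheFL [10] and buffered asynchronous aggregation [14] incorporate stale updates and analyze the modified algorithm. Private training that skips stragglers is studied in [21]. Optimal time complexities of parallel stochastic optimization are established in [11, 20]. These results concern particular function classes and error criteria. We preserve the distribution of the whole training history, without assumptions on the losses.

**Synchronizers and speculation.** Synchronizers [3] reproduce a synchronous execution by waiting, and Time Warp [7] does so by optimistic execution and rollback. Speculative sampling [5, 9] corrects a cheap draft into an exact sample. It has staged [16] and pipelined [19] versions, and a Gaussian version [6], whose rejection probability gives the upper half of our Theorem 2.

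Our subroutine Verify is the block verification of Sun et al. [17], with an adjustable initial weight. Anari et al. [1] observed that verifying whole sequences gives a square-root gain, and applied this recursively to parallel sampling with polynomially many queries per round. Block verification is optimal among single-path verifiers [17, 18], and Pan [15] bounds the gain of token-by-token verification on draft trees. Our lower bounds concern feedback that arrives at many different delays, and allow every verification rule.

**Privacy of rejection sampling.** Joseph et al. [8] use rejection sampling to simulate locally private protocols. Awan and Rao [2] study the leakage caused by a sampler's running time. In our setting the rejected proposals are public too, because clients must compute on them.

## 3 LOSSLESS CACHE-ENABLED SYSTEMS

### 3.1 Federated algorithms

An algorithm runs for $N$ *rounds*. A *history* $h=(y_1,\dots,y_n)$ lists the aggregates so far, and $|h|=n$. Client $k$ computes an update $u_k(h)$. The server draws $y_{n+1}$ from a distribution $P(\cdot\mid h)$, which is a known function of $h$ and these updates.

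The global model, momentum buffers and control variates are all functions of the history. Client randomness, such as mini-batches, compression and participation, is fixed in advance by seeds and absorbed into the maps $u_k$. An *instance* is a choice of these maps, which the server does not know.

Our main example is the class of *Gaussian algorithms*,

$$P(\cdot\mid h)=\mathcal N\Big(\sum_kd_ku_k(h),\ \sigma^2I_M\Big),\qquad\|u_k(h)\|\le1,\tag{1}$$

where $d_k>0$ is the weight of client $k$ and $M$ is the dimension. It includes differentially private FedAvg with any local solver and server optimizer.

### 3.2 System model

The system runs in *iterations* $t=1,2,\dots$. In each iteration the server *publishes* one history of length less than $N$. The first is empty. Every later one repeats a published history or extends one by a single round, so it can be sent as a pointer and one aggregate.

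Client $k$ has an integer *cache age* $s_k\ge0$. Its update for the history published in iteration $t$ arrives at the end of iteration $t+s_k$. Let $S=\max_ks_k\ge1$. The systems of [10] have $S=1$.

An *executor* is a randomized rule that chooses the publications from the updates received so far. At the end of some iteration $T$, it outputs a history of length $N$ that extends a published one. It is *lossless* if, on every instance, its output has the distribution of the synchronous history. Waiting for every update is lossless and takes $(S+1)N$ iterations.

For Gaussian algorithms with given weights, ages and $\sigma$, define

$$T_N^*=\sup_M\ \inf_{\text{lossless executors}}\ \sup_{\text{instances}}\mathbb E[T],\qquad\rho=\limsup_{N\to\infty}\frac{T_N^*}{N}.$$

### 3.3 ExactCache algorithm

**Drafts.** Fix a *guess* for each $u_k(h)$. It may depend on $h$ and on the updates of client $k$ at prefixes of $h$ that are at least $s_k$ rounds shorter. Examples are zero and the latest such update. Let $Q_s(\cdot\mid h)$ be the distribution of the aggregate when the update of every client with $s_k\ge s$ is replaced by its guess.

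Thus $Q_s=P$ for $s>S$. If $h$ is published in iteration $t$, the server knows $Q_s(\cdot\mid h)$ at the end of iteration $t+s-1$.

**Levels.** The program has an integer parameter $b\ge1$ and a parameter $a_0\in(0,1]$. Put $J=\lfloor\log_2S\rfloor$ and $m_j=b2^j$. Level $j$ converts drafts from $Q_{2^j}$ into samples from $Q_{2^{j+1}}$.

> **Algorithm 1: ExactCache**
>
> Start with $h$ empty. While $|h|<N$, set $h\leftarrow\mathrm{Extend}_J(h,\min\{N,|h|+m_J\})$. Output $h$.
>
> $\mathrm{Extend}_j(h,n)$ repeats the following *pass* until $|h|=n$, and then returns $h$.
>
> 1. Set $h'\leftarrow h$. While $|h'|<n$:
>    - if $j=0$, *request* the publication of $h'$, and append to it a draw from $Q_1(\cdot\mid h')$;
>    - if $j>0$, set $h'\leftarrow\mathrm{Extend}_{j-1}(h',\min\{n,n'\})$, where $n'$ is the first multiple of $m_{j-1}$ above $|h'|$.
> 2. Set $h\leftarrow\mathrm{Verify}(h,h';Q_{2^j},Q_{2^{j+1}})$.

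A level-$j$ call stays between consecutive multiples of $m_j$. Hence each pass makes at most two recursive calls.

> **Algorithm 2: $\mathrm{Verify}(h_0,h_m;Q,Q')$**
>
> Write $h_i=(h_0,y_1,\dots,y_i)$ for the prefixes of the draft $h_m$. Let $q_i,p_i$ be the densities of $Q(\cdot\mid h_i)$ and $Q'(\cdot\mid h_i)$. For $0\le i<m$, put
> $$a_{i+1}=\min\Big\{1,\ a_i\frac{p_i(y_{i+1})}{q_i(y_{i+1})}\Big\},\qquad R_i=\int(a_ip_i-q_i)_+.$$
>
> 1. With probability $a_m$, *accept*: return $h_m$.
> 2. Otherwise scan $i=m-1,\dots,0$. With probability $R_i/(R_i+1-a_i)$, *correct*: return $(h_i,y)$, where $y$ has density $(a_ip_i-q_i)_+/R_i$.
> 3. If the scan finishes, *discard*: return $h_0$.

Ratios with a zero denominator are taken to be zero.

**Speculative execution.** The server need not wait for the inputs of Verify. It fixes independent seeds and uses the $i$-th seed for the $i$-th operation, meaning a draw or a call to Verify. Between iterations it replays the program, *presuming* that every Verify with missing inputs accepts. It then publishes the first requested history that is still unpublished.

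If a replay finishes without presumptions, the server stops and outputs the result. If it finishes with presumptions, the server idles for one iteration. An implementation would use checkpoints in place of replays.

## 4 ITERATION ANALYSIS OF EXACTCACHE

### 4.1 Assumptions

Let $H(p,q)=(\int(\sqrt p-\sqrt q)^2)^{1/2}$ denote the Hellinger distance.

(i) All aggregate distributions have densities with respect to a common $\sigma$-finite measure.

(ii) There is a non-increasing function $\beta$, zero above $S$, such that $H(P(\cdot\mid h),Q_s(\cdot\mid h))\le\beta(s)$ for all $h$ and $s$.

The relevant measure of staleness is

$$\alpha=\sum_{s=1}^S\frac{\beta(s)}{\sqrt s}.\tag{2}$$

For Gaussian algorithms we use zero guesses. Let $D(s)=\sum_{k:s_k\ge s}d_k$ and $d_{\rm cache}=D(1)$. Two Gaussians in (1) whose means differ by $x$ have $H^2=2(1-e^{-\|x\|^2/8\sigma^2})$. We therefore take

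$$\beta(s)=\min\Big\{\sqrt2,\frac{D(s)}{2\sigma}\Big\},\qquad\text{which gives}\qquad\alpha\le A:=\frac1\sigma\sum_kd_k\sqrt{s_k}.\tag{3}$$

If better guesses predict $u_k(h)$ within $e_k$, then $d_k$ can be replaced by $d_ke_k$ in (3). Below, $c$ and $C$ denote positive universal constants.

### 4.2 Theoretical results

We first analyze a single verification. Part (a) below is due to Sun et al. [17] for $a_0=1$.

**Lemma 1.** *Suppose the draft is obtained by continuing $h_0$ with $Q$.*

*(a) Verify discards with probability $1-a_0$. Continuing its output with $Q'$ to length $|h_0|+m$ gives the same distribution as continuing $h_0$ with $Q'$.*

*(b) If $a_0=1$, Verify fails to accept with probability at most $2\sqrt m\,\sup_hH(Q(\cdot\mid h),Q'(\cdot\mid h))$. For $m=1$, the probability equals the total variation distance between $p_0$ and $q_0$.*

The next two lemmas separate correctness from timing. The *true run* is the run of Algorithm 1 without presumptions. Its *cost* is the number of requests, plus $2^{j+1}-1$ for each level-$j$ verification that does not accept.

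**Lemma 2.** *In the true run, $\mathrm{Extend}_j(h,n)$ terminates almost surely. Conditionally on the past, it returns a continuation of $h$ drawn from $Q_{2^{j+1}}$.*

**Lemma 3.** *Speculative execution is a valid executor. It outputs the result of the true run, with $T\le\mathrm{cost}+2^{J+1}-1$.*

The three lemmas are proved in Appendix A. Together they give our upper bound.

**Theorem 1.** *Under assumptions (i) and (ii), run ExactCache speculatively with $b=a_0=1$, acting once every $r=\max\{1,\lceil256\alpha^2\rceil\}$ iterations and using the ages $\lfloor s_k/r\rfloor$. If $r>S$, run synchronously instead. This executor is lossless, and*

$$\mathbb E[T]\le(1+40\alpha)^2N+6S.$$

*Proof.* Losslessness follows from Lemmas 2 and 3, since $2^{J+1}>S$.

Suppose first that $\alpha\le1/16$, so $r=1$. By Lemma 1 and the triangle inequality, a level-$j$ pass fails to accept with probability at most $\pi_j=4\cdot2^{j/2}\beta(2^j)$. Grouping the terms of (2) by $2^{j-1}<s\le2^j$ gives $\sum_j\pi_j\le8\alpha\le1/2$.

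Let $2^jc_j$ be the supremum of the expected cost of a level-$j$ call, and put $c_{-1}=1$. This supremum is finite, since almost surely every pass lengthens the history. After a failed pass, the rest of the call is another level-$j$ call. Hence

$$c_j\le c_{j-1}+\pi_j(2+c_j),\qquad\text{that is,}\qquad c_j+2\le\frac{c_{j-1}+2}{1-\pi_j}.$$

It follows that $c_J\le3/(1-8\alpha)-2\le1+48\alpha$. There are $\lceil N/2^J\rceil$ top-level calls, so Lemma 3 gives

$$\mathbb E[T]\le(1+48\alpha)(N+S)+2S\le(1+48\alpha)N+6S.\tag{4}$$

In general, merging $r$ iterations into one gives a system with ages $\lfloor s_k/r\rfloor$ and drafts $Q_{rs}$. By monotonicity,

$$\frac{\beta(rs)}{\sqrt s}\le\frac1{\sqrt r}\sum_{i=r(s-1)+1}^{rs}\frac{\beta(i)}{\sqrt i},$$

so the staleness of the merged system is at most $\alpha/\sqrt r\le1/16$. By (4), $\mathbb E[T]\le(r+48\alpha\sqrt r)N+6S$. This also holds when $r>S$. Finally, $\sqrt r\le1+16\alpha$ gives $r+48\alpha\sqrt r\le(\sqrt r+24\alpha)^2\le(1+40\alpha)^2$. ∎

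For the caches of [10], we can determine the optimum to within one iteration.

**Theorem 2.** *For Gaussian algorithms with $S=1$ and every $N$,*

$$2\Phi\Big(\frac{d_{\rm cache}}{2\sigma}\Big)N\ \le\ T_N^*\ \le\ 2\Phi\Big(\frac{d_{\rm cache}}{2\sigma}\Big)N+1.$$

*The lower bound holds for arbitrary ages.*

*Proof.* Use speculative execution with $b=a_0=1$ and no slowdown. Each round makes one request. By Lemma 1(b), it is corrected with probability at most $2\Phi(d_{\rm cache}/2\sigma)-1$, the total variation distance between Gaussians whose means are $d_{\rm cache}$ apart. Lemma 3 gives the upper bound. The lower bound is proved in Appendix B.1. ∎

Our main lower bound shows that the costs of different age scales add up.

**Theorem 3.** *For Gaussian algorithms with arbitrary weights and ages, and with $\alpha$ and $A$ as in (2) and (3),*

$$\rho\ge1+c\min\{1,A\},\qquad\rho\ln(4\rho)\ge\frac{c\,\alpha^2}{(1+\ln S)^2}.$$

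*Proof sketch.* Each age class hides a random drift. We place bets on these drifts throughout the tree of published histories. Bets settled before the drift is revealed are fair, while the output history must win on average. The stakes are chosen so that the other bets contribute at most a constant per wasted iteration, however many scales there are. See Appendices B.2 and B.3 for the full proof. ∎

**Discussion.** Theorems 1 and 3 give $\rho=1+\Theta(A)$ for $A\le1$. For $A>1$ we have $\alpha\ge1/2$, and they determine $\rho$ as $\alpha^2$ up to factors polylogarithmic in $S$. Lossless caching is therefore asymptotically free exactly when $A\to0$.

With $K$ equally weighted clients and noise multiplier $z=K\sigma$, we have $A=\sum_k\sqrt{s_k}/z$. A single straggler of age $z^2$ costs a constant factor, whereas waiting for it costs $z^2+1$. The noise hides only a limited total weight of stragglers, however. As $\sigma\to0$, the ratio in Theorem 2 tends to 2, which is the cost of waiting.

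## 5 OVERALL TRAINING TIME AND PRIVACY

This section concerns Gaussian algorithms. Let $\mathcal T$ be the duration of an iteration.

**Choosing the cached clients.** In the systems of [10], the optimal worst-case lossless time per round is asymptotically $\mathcal T\cdot2\Phi(d_{\rm cache}/2\sigma)$. The exchange argument of [10, Theorem 3] needs only that the second factor increases with the cached set. An optimal partition therefore again caches an initial segment of the clients, sorted by decreasing delay.

**Fixed privacy budget.** Two instances are *$k$-neighbors* if one is obtained from the other by replacing $u_k$ with zero. Recall that $(\varepsilon,\delta)$-differential privacy means $\Pr[E]\le e^\varepsilon\Pr'[E]+\delta$ for all events $E$ and all ordered pairs of neighbors. Put

$$\mu_k=\frac{d_k\sqrt N}{\sigma},\qquad\varepsilon_\delta(\mu)=\frac{\mu^2}2+\mu\sqrt{2\ln(1/\delta)}.$$

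The synchronous history is $(\varepsilon_\delta(\mu_k),\delta)$-private for $k$-neighbors [4].

Suppose that every client can handle one model per period $\mathcal T$, and that client $k$ has round-trip time $\mathcal T_k$. Taking $s_k=\lceil\mathcal T_k/\mathcal T\rceil-1$ in Theorem 1 gives

$$\mathbb E[\mathrm{TIME}]\le\Big(\sqrt{N\mathcal T}+40\sum_{k:\,\mathcal T_k>\mathcal T}\mu_k\sqrt{\mathcal T_k}\Big)^2+6\max_k\mathcal T_k.\tag{5}$$

Synchronous training takes $N\max_k\mathcal T_k$. For fixed clients and budgets, (5) is $(1+o(1))N\mathcal T$, so the stragglers' latency disappears from the leading term.

**Private execution.** Losslessness preserves the privacy of the output. Clients, however, also see the discarded histories. Define the *view* to be the sequence of all publications, together with $T$ and the output. The next theorem protects the whole view. As in (1), the server is trusted.

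**Theorem 4.** *Let $0<\gamma\le1$, $0<\delta\le1/2$ and $L=1+\lfloor\log_2S\rfloor$. Suppose that*

$$N\ge C\Big(\frac L\gamma\Big)^3\ln\Big(\frac N\delta\Big)\Big[S\big(1+\max_k\mu_k^2\big)+\Big(\sum_k\mu_k\sqrt{s_k}\Big)^2\Big].\tag{6}$$

*Then Gaussian algorithms have a lossless executor with $T\le(1+\gamma)N$ with probability at least $1-\delta$ on every instance. For every client $k$, its view is $\big(\varepsilon_\delta(C\mu_k\sqrt{L/\gamma}),\delta\big)$-private for $k$-neighbors.*

*Proof sketch.* We take $a_0$ slightly below 1. Discards then occur at a rate that does not depend on the data, and corrections become negligibly rare. See Appendix C for the full proof. ∎

**Theorem 5.** *Let $0<\gamma\le1$, and let client $k$ satisfy $s_k\ge1$ and $28\delta\le d_k/\sigma\le1$. Suppose that a lossless executor for Gaussian algorithms has $T\le(1+\gamma)N$ with probability at least $1-\delta$ on every instance. If its view is $(\varepsilon,\delta)$-private for $k$-neighbors, then*

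$$e^\varepsilon-1\ge\frac{\mu_k}{8\sqrt\gamma}.$$

*Proof.* See Appendix B.4. ∎

Thus the factor $\gamma^{-1/2}$ in Theorem 4 is necessary when $\mu_k\le\sqrt\gamma$. When few iterations are wasted, they must carry the whole influence of the stale client, which makes that influence easier to detect.

## 6 CONCLUSION

With noisy aggregation, a cache-enabled system can reproduce synchronous training exactly, for any loss and any local solver. For Gaussian algorithms we determined the worst-case price exactly for one-iteration caches, up to constants when the overhead is small, and up to logarithms in general. We also quantified the additional price of keeping the execution private.

The logarithmic gaps in Theorems 3–5 remain open. Our results are theoretical. They address latency, and do not help a client whose throughput is the bottleneck. Untrusted servers and random cache ages are natural next steps.

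## A LOSSLESS EXECUTION

### A.1 Proof of Lemma 1

(a) We have $\mathbb E[a_{i+1}\mid h_i]=\int\min\{q_i,a_ip_i\}=a_i-R_i$. We claim that, given $h_i$, the probability of neither accepting nor correcting at an index at least $i$ is $1-a_i$.

This holds for $i=m$. If it holds for $i+1$, the scan reaches $i$ with conditional probability $1-a_i+R_i$. It therefore corrects there with probability $R_i$ and moves on with probability $1-a_i$. This proves the claim, and $i=0$ gives the discard probability.

Fix a bounded function on histories of length $|h_0|+m$. Let $F(h)$ be its expectation when $h$ is continued with $Q'$. Since $a_ip_i=\min\{q_i,a_ip_i\}+(a_ip_i-q_i)_+$,

$$a_iF(h_i)=\mathbb E[a_{i+1}F(h_{i+1})\mid h_i]+\int(a_ip_i-q_i)_+(y)\,F(h_i,y).$$

Take expectations and sum over $i$. This shows that acceptances and corrections contribute $a_0F(h_0)$ to $\mathbb E[F(\text{output})]$. Discards contribute $(1-a_0)F(h_0)$, so the total is $F(h_0)$.

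(b) Put $H_i=H(p_i,q_i)$. Then

$$\mathbb E[(1-\sqrt{a_{i+1}})^2\mid h_i]\le\int(\sqrt{q_i}-\sqrt{a_ip_i})^2=(1-\sqrt{a_i})^2+\sqrt{a_i}\,H_i^2.$$

Hence $\mathbb E(1-\sqrt{a_m})^2\le m\sup H^2$. Now use $1-a_m\le2(1-\sqrt{a_m})$ and the Cauchy–Schwarz inequality. For $m=1$, the failure probability is $R_0=\int(p_0-q_0)_+$. ∎

### A.2 Proof of Lemma 2

We use induction on $j$. Every level-$j$ draft is drawn from $Q_{2^j}$, by definition for $j=0$ and by induction otherwise. Each pass lengthens $h$ with probability $a_0>0$, so the call terminates almost surely. By Lemma 1(a), the values $F(h)$ after successive passes form a bounded martingale. Its terminal value therefore has the required expectation. ∎

### A.3 Proof of Lemma 3

In any run, every proper prefix of a history held by the program has already been requested. A replay therefore only publishes the empty history or a one-round extension of a published history. A replay without presumptions is the true run, so the output is as claimed.

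Let $t_i$ be the cost of the true run up to and including its $i$-th request. We show by induction that this history is published by iteration $t_i$. Consider the replay before that iteration. All earlier requests have been published.

Take an earlier level-$j$ verification that does not accept, and let $i'<i$ be the last request before it. Its inputs arrive by the end of iteration $t_{i'}+2^{j+1}-1\le t_i-1$, so it is evaluated correctly. An accepting verification has the same result whether it is evaluated or presumed. The replay thus follows the true run up to request $i$, which completes the induction.

All requests are published by iteration $\mathrm{cost}$, and all inputs arrive within $2^{J+1}-1$ further iterations. ∎

## B LOWER BOUNDS

We draw an instance at random, using finitely many independent hidden variables $\theta$. Expectations include this choice, so a lower bound on $\mathbb E[T]$ holds for some fixed instance. We will often use

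$$2\Phi(x)-1\ge\tfrac12\min\{1,x\}\qquad(x\ge0).\tag{7}$$

Each construction maps an aggregate $y$ to a symbol $x$ in a finite alphabet. A history then determines a *node* of a finite tree, and updates depend only on this node. Write $v^-$ for the parent of $v$ and $x(v)$ for its last symbol.

Regard the output as published in iteration $T+1$. Let $t(v)$ be the first iteration in which a history with node $v$ is published. Call a published node $v$ *blind* if $t(v)=t(v^-)+1$. The system model gives two facts.

**Counting.** The time $t$ increases strictly along edges. At most $T-N$ published nodes lie off the output path. Along that path, the excesses $t(v)-t(v^-)-1$ sum to $T-N$. In particular, at most $T-N$ of its non-root nodes fail to be blind.

**Hiding.** Suppose that some hidden variables affect only clients of age at least $s$, and only at a node $a$ and its descendants. With all other randomness fixed, changing these variables changes neither $t(a)$ nor the publications in iterations up to $t(a)+s$. Indeed, the first affected update arrives no earlier than the end of that iteration.

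### B.1 Lower bound of Theorem 2

Let $x\in\{0,1\}^M$ indicate which coordinates of $y$ exceed $d_{\rm cache}/2$, and let $\bar x$ be the average of its entries. For each node $v$, choose $\theta(v)$ uniformly from $\{1,\dots,M\}$. At $v$, clients with $s_k\ge1$ return the basis vector with index $\theta(v)$. The others return zero.

Put $q=\Phi(-d_{\rm cache}/2\sigma)$ and fix $\eta>0$. With $x=x(v)$, define

$$g(v)=(x_{\theta(v^-)}-\bar x)\,\mathbf 1\{|\bar x-q|\le\eta\}\in[-q-\eta,\ 1-q+\eta].$$

For fixed $v$, this has mean zero over $\theta(v^-)$. By hiding, the event that $v$ is blind is independent of $\theta(v^-)$. The sum of $g$ over all blind nodes therefore has mean zero.

To obtain the sum along the output path, remove the blind nodes off the path and add the non-blind nodes on it. By counting,

$$\mathbb E\sum_{v\text{ on the path}}g(v)\le(1+2\eta)(\mathbb E[T]-N).$$

Under the synchronous distribution, the coordinate of $x(v)$ with index $\theta(v^-)$ equals 1 with probability $1-q$. The others equal 1 independently with probability $q$. So the left side tends to $N(1-2q)$ as $M\to\infty$. Letting $\eta\to0$ gives $T_N^*\ge2(1-q)N$. ∎

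### B.2 First bound of Theorem 3

Clients of ages 1 to 8 contribute at most $\sqrt8\,d_{\rm cache}/\sigma$ to $A$. Theorem 2 and (7) account for this part. It remains to treat the contribution $A'$ of ages at least 9.

**The instance.** For $j\ge1$, let class $j$ consist of the clients with $3^{j+1}\le s_k<3^{j+2}$, and let $D_j$ be its total weight. Let the dimension $M$ be the index of the last nonempty class. Take $N$ divisible by $3^M$, and let $x\in\{\pm1\}^M$ be the vector of signs of $y$.

For each $j\le M$ and each node $a$ of depth divisible by $3^j$, choose a uniform sign $\theta_j(a)$. At a node of depth $n$, class $j$ returns $\theta_j(a)$ times the $j$-th basis vector, where $a$ is the prefix of depth $3^j\lfloor n/3^j\rfloor$. Other clients return zero.

For $v$ of depth $n\ge1$, its *$j$-anchor* $a_j(v)$ is its prefix of depth $3^j\lfloor(n-1)/3^j\rfloor$. Put $z_j(v)=\theta_j(a_j(v))x_j(v)$. Along the output path these signs are independent across rounds and coordinates, with means $\omega_j=2\Phi(D_j/\sigma)-1$.

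**The score.** A *level-$j$ block* $I$ is a downward path of $|I|=3^j$ edges that starts at a depth divisible by $3^j$. For $j\ge1$, let $I_1,I_2,I_3$ be its consecutive thirds. Let $Z(I)$ be the majority of $z_j$ over the non-initial nodes of $I_1$. Define $V=0$ on single edges, and

$$g(I)=Z(I)\big(3^{j-1}-|V(I_1)|\big),\qquad V(I)=V(I_1)+g(I)+V(I_2)+V(I_3).$$

By induction, $|g(I)|\le3^{j-1}$, $|V(I_1)+g(I)|\le3^{j-1}$ and $|V(I)|\le|I|$.

For a level-$j$ block of the output path, put $U_j=V(I)/3^j$ and $\chi_j=\mathbb EZ(I)\ge0$. The variables $Z(I)$ and $V(I_1)$ use different coordinates and are independent. Hence

$$\mathbb EU_j=\mathbb EU_{j-1}+\tfrac13\chi_j(1-\mathbb E|U_{j-1}|).$$

So $\mathbb EU_j$ is nonnegative and non-decreasing. Moreover, $U_j$ is the average of three independent variables in $[-1,1]$, which gives $\mathbb E|U_j|\le\mathbb EU_j+3/5$. If $\mathbb EU_M\le1/5$, each increment is therefore at least $\chi_j/15$.

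The majority of an odd number $n$ of independent signs with mean $\omega$ has mean at least $c\min\{1,\omega\sqrt n\}$. Indeed, the derivative of this mean in $\omega$ is

$$n2^{1-n}\binom{n-1}{(n-1)/2}(1-\omega^2)^{(n-1)/2},$$

which is nonnegative, and at least $c\sqrt n$ for $0\le\omega\le n^{-1/2}$. With (7), we conclude that

$$\mathbb EU_M\ge\min\Big\{\frac15,\frac1{15}\sum_j\chi_j\Big\}\ge c\min\{1,A'\}.\tag{8}$$

**Live bets.** Call $g(I)$ a *bet* of level $j$ and size $3^{j-1}$. It depends only on $I_1$, so we attach it once to the last node of $I_1$. Each node carries at most one bet, and $V(I)$ is the sum of the bets at the interior nodes of $I$.

A published node $v$ is *$i$-late* if $t(v)>t(a_i(v))+3^{i+1}$. It is *late* if this holds for some $1\le i\le M$. A level-$j$ bet at a node $e$ is *live* if $e$ has a *witness*: a published descendant at distance $3^{j-1}$ that is not $i$-late for any $i\ge j$. Otherwise the bet is *dead*.

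A witness has the same $j$-anchor $a$ as $e$, and is published by iteration $t(a)+3^{j+1}$. By hiding, flipping $\theta_j(a)$ preserves whether the bet is live. It also negates the bet. Thus

$$\mathbb E[\text{sum of all live bets}]=0.\tag{9}$$

**Claim.** *In a published block $I$, the sum of the dead interior bets is, in absolute value, at most twice the number of late non-initial nodes of $I$.*

We use induction on the level $j$. If the bet $g(I)$ is live, apply the claim to the three thirds.

If it is dead, the last node $w$ of $I_2$ is $i$-late for some $i\ge j$. Every published descendant of $w$ within distance $3^{j-1}$ has the same $i$-anchor, so it is also $i$-late. This includes the non-initial nodes of $I_3$ and every possible witness for a bet interior to $I_3$. All those bets are therefore dead. Together with $g(I)$ they contribute $V(I_3)+g(I)$, whose absolute value is at most $2|I_3|$. Applying the claim to $I_1$ and $I_2$ completes the induction.

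In particular, the live interior bets of a published block $I$ sum to at most $3|I|$ in absolute value.

**On the output path.** A $j$-late node lies in a level-$j$ block with total excess greater than $2\cdot3^j$. The maximal such blocks are edge-disjoint, so the path has at most $(T-N)/2$ late nodes. By the claim, the live bets on the path have expected sum at least

$$N\,\mathbb EU_M-(\mathbb E[T]-N).\tag{10}$$

**Off the output path.** Join each published node off the path to a published child of greatest height, if it has one. This standard long-path decomposition partitions these nodes into chains. In a chain of $m$ nodes, every live bet has size at most $m$, because it has a witness.

The maximal blocks contained in the chain are edge-disjoint. Their live interior bets contribute at most $3m$ in absolute value. Any other bet belongs to a block whose depth range has the first or last depth of the chain in its interior. There are at most two such bets per level, so the live ones contribute at most $2\sum_{3^{j-1}\le m}3^{j-1}\le3m$.

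All live bets off the path thus sum to at least $-6(T-N)$. With (9) and (10), this gives $N\,\mathbb EU_M\le7(\mathbb E[T]-N)$. Now apply (8). ∎

### B.3 Second bound of Theorem 3

Fix $1\le s\le S$. Take $M=1$, $x=\operatorname{sign}(y)$ and a uniform sign $\theta(v)$ for every node. Clients with $s_k\ge s$ return $\theta(v)$, and the others return zero. Along the output path, the signs $z(v)=\theta(v^-)x(v)$ are independent with mean $\omega=2\Phi(D(s)/\sigma)-1\ge\beta(s)/3$.

Fix an integer $m\ge1$. A published node of depth at least $m$ is *quick* if it is first published within $s$ iterations of its $m$-th ancestor. It is *lucky* if its last $m$ values of $z$ sum to at least $\omega m/2$. Put $q=e^{-\omega^2m/8}$.

By hiding and Hoeffding's inequality, the expected number of quick lucky nodes is at most $q\,\mathbb E[T]$. Each output node of depth at least $m$ is lucky with probability at least $1-q$. At most $mT/s$ of these nodes fail to be quick, since their delays from their $m$-th ancestors sum to at most $mT$. Therefore

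$$(N-m)(1-q)\le(q+m/s)\,\mathbb E[T].$$

Letting $N\to\infty$ gives $1-q\le(q+m/s)\rho$. Choose $m=\lceil8\ln(4\rho)/\omega^2\rceil\le9\ln(4\rho)/\omega^2$. Then $q\le1/(4\rho)$, so $s\le2\rho m$. Hence $\rho\ln(4\rho)\ge s\beta(s)^2/162$ for every $s$. Finally, $\alpha\le(1+\ln S)\max_s\sqrt s\,\beta(s)$. ∎

### B.4 Proof of Theorem 5

Use the instance of B.3, with only client $k$ returning $\theta(v)$. Put $\lambda=d_k/\sigma$. By (7), the sum $Z$ of the signs $z(v)$ along the output path has mean at least $N\lambda/2$.

Let $W$ be the sum of $z(v)$ over the blind nodes published by iteration $(1+\gamma)N+1$. Then $|W|\le2N$, and $\mathbb EW=0$ by hiding. Define $Y=(Z-W)\mathbf 1\{T\le(1+\gamma)N\}$, so that

$$\mathbb EY\ge N\lambda/2-3N\delta.$$

Blind nodes on the path cancel in $Z-W$. By counting, $Y=\sum_v\theta(v)c_v$, where the coefficients depend only on the view, $|c_v|\le2$ and $\sum_v|c_v|\le2\gamma N$.

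Let $\mathbb E_0$ refer to the neighboring instance with $u_k=0$. Its view is independent of $\theta$, so $\mathbb E_0Y=0$ and $\mathbb E_0Y^2\le4\gamma N$. For each fixed $\theta$, apply privacy to the positive and negative parts of $Y$, which are at most $2N$. Averaging over $\theta$ gives

$$\mathbb EY\le(e^\varepsilon-1)\mathbb E_0|Y|+4N\delta\le2(e^\varepsilon-1)\sqrt{\gamma N}+4N\delta.$$

Since $7\delta\le\lambda/4$ and $\mu_k=\lambda\sqrt N$, the theorem follows. ∎

## C PRIVATE EXECUTION

We prove Theorem 4. Set

$$\kappa=\frac{\gamma}{100L},\qquad b=\lceil2/\kappa\rceil,\qquad a_0=e^{-2\kappa}.$$

The server performs the true run without presumptions. It spends one iteration on each request, and idles for $2^{j+1}\le\kappa m_j$ iterations before each level-$j$ verification. This is lossless by Lemma 2. The view is a function of the *trace*, which lists all draws and all results of Verify.

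Rescale the noise to unit variance, and put $\lambda_k=d_k/\sigma$. Let class $j$ now consist of the clients with $2^j\le s_k<2^{j+1}$, and let $B_j$ be the sum of their $\lambda_k$. By (6), for all $j$ and $k$,

$$\max\{m_jB_j^2,\ m_J\lambda_k^2,\ m_J/N\}\le\zeta^2:=\frac{\kappa^2}{C'\ln(N/\delta)},\tag{11}$$

where $C'$ can be made arbitrarily large by the choice of $C$. Put $\eta=(\delta/N)^{10}$. Fix an ordered pair of $k$-neighbors. Probabilities refer to the first instance, and primes to the second.

### C.1 Regular drafts

For a level-$j$ draft of length $m$, put

$$\ell_i=\sum_{n<i}\ln\frac{p_n(y_{n+1})}{q_n(y_{n+1})}=\sum_{n<i}\Big(\langle w_n,\xi_n\rangle-\tfrac12\|w_n\|^2\Big).$$

Here $w_n$ is the contribution of class $j$ at $h_n$, so $\|w_n\|\le B_j$. The vector $\xi_n$ is $y_{n+1}$ minus the mean of $q_n$. By Lemma 2, conditionally on everything before the pass, the $\xi_n$ are successive independent standard Gaussians.

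Define $\ell'_i$ from the same draft and the second instance. Call the draft *regular* if $|\ell_i|,|\ell'_i|\le\kappa$ for all $i$.

By (11), each of these two sequences is a martingale with conditionally Gaussian increments and total variance at most $\zeta^2$, plus a drift of at most $2\zeta^2$. The exponential maximal inequality shows that a draft is irregular with probability at most $4e^{-\kappa^2/8\zeta^2}\le\eta$.

On a regular draft, both instances satisfy

$$a_i=e^{-2\kappa+\ell_i}\in[e^{-3\kappa},e^{-\kappa}],\qquad R_i\le\Pr_{y\sim p_i}\Big[\ln\frac{p_i(y)}{q_i(y)}>\kappa\Big]\le\eta.\tag{12}$$

So a regular draft fails to be accepted with probability at most $3\kappa$. Each step of its scan corrects with probability at most $2\eta/\kappa$.

Every pass therefore accepts with conditional probability at least $1-4\kappa$. The expected number of level-$j$ passes is at most $2^{J-j}\lceil N/m_J\rceil(1-4\kappa)^{-L}\le N$. Since $L\le N$ and $2m_J/\kappa\le N$, the probability of any irregular draft or any correction is at most $2N^3\eta$.

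### C.2 Running time

Put $\vartheta=1/(2m_J)$. We claim that the duration $\tau$ of any level-$j$ call satisfies

$$\mathbb E\big[e^{\vartheta\tau};\ \text{all its drafts are regular}\big]\le\exp\big(\vartheta m_je^{7\kappa(j+1)}\big).$$

By induction, or directly for $j=0$, the corresponding expectation for one pass is at most $e^x$, where $x=\vartheta m_j(e^{7\kappa j}+\kappa)\le1$. Given a regular draft, another pass follows with probability at most $3\kappa$. Induction on the number of passes therefore bounds the expectation for the call by the solution of $\phi=e^x(1-3\kappa+3\kappa\phi)$. Since $\kappa\le1/100$,

$$\phi=\frac{(1-3\kappa)e^x}{1-3\kappa e^x}\le e^{(1+6\kappa)x},$$

which proves the claim.

We have $e^{7\kappa L}\le1+\gamma/2$. Multiplying over the top-level calls and using Markov's inequality gives

$$\Pr[\text{all drafts are regular},\ T>(1+\gamma)N]\le e^{1-\gamma N/(4m_J)}\le\eta.$$

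Call a trace *good* if all its drafts are regular, it has no corrections, and $T\le(1+\gamma)N$. We have shown that the trace is good with probability at least $1-\delta/3$. This proves the time bound.

### C.3 Privacy loss

Assign a loss $X$ to each operation. For a draw from $Q_1$, it is the log ratio of the two densities. For the verification of a regular draft, it is $\ln(a_m/a_m')$ on acceptance and $\ln((1-a_m)/(1-a'_m))$ otherwise. For an irregular draft it is zero. Let $\mathcal L$ be the total loss.

The drafts at any one level have total length at most $T$. A good trace thus has at most $2NL$ scan steps. By (12), the densities $f,f'$ of the trace satisfy

$$f'\ge(1-2\eta/\kappa)^{2NL}e^{-\mathcal L}f\ge(1-\delta/3)e^{-\mathcal L}f\quad\text{on good traces}.\tag{13}$$

We now bound exponential moments of the losses, for $t>0$ with

$$(t+1)\lambda_k\sqrt{m_J}\le\kappa.\tag{14}$$

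A draw satisfies $\mathbb Ee^{tX}\le\exp(t(t+1)\lambda_k^2/2)$, conditionally on the past.

For a regular draft, put $\Delta=|\ell_m-\ell_m'|$. On acceptance, $|X|=\Delta$. Otherwise $|X|\le\Delta/\kappa$, and this case has probability at most $3\kappa$ under either instance. Thus $\mathbb E'X^2\le4\Delta^2/\kappa$. Given the draft, we also have $\mathbb E'e^X=1$ and $\mathbb Ee^{tX}=\mathbb E'e^{(t+1)X}$. Integrating the derivative of the left side shows that

$$e^{(t+1)x}-(t+1)e^x+t\le\tfrac12t(t+1)x^2e^{(t+1)|x|}.$$

Consequently,

$$\mathbb E[e^{tX}\mid\text{the past and the draft}]\le1+2t(t+1)\kappa^{-1}\Delta^2e^{(t+1)\Delta/\kappa}.\tag{15}$$

There are three cases for a level-$j$ verification.

1. If $s_k\ge2^{j+1}$, client $k$ is not involved, and $\Delta=0$.
2. If $s_k<2^j$, only the vectors $\xi_n$ change. Then $\Delta\le mB_j\lambda_k\le\kappa\lambda_k\sqrt m$, and (15) is at most $\exp(6t(t+1)\kappa m\lambda_k^2)$.
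3. If $k$ is in class $j$, all losses inside the construction of the draft are zero. We treat the whole pass as one step. Here
$$\Delta\le\Big|\sum_n\langle w_n-w'_n,\xi_n\rangle\Big|+\lambda_k\sqrt m,$$
and the sum is sub-Gaussian with variance proxy $m\lambda_k^2$. So $U=\Delta/(\lambda_k\sqrt m)$ satisfies $\mathbb E[U^2e^U]=O(1)$. By (14), averaging (15) over the draft gives $\exp(O(1)\,t(t+1)m\lambda_k^2/\kappa)$.

Let $V$ accumulate the coefficients of $t(t+1)$ in these exponents. Then $\exp(t\mathcal L-t(t+1)V)$ is a nonnegative supermartingale over the steps. On good traces,

$$V\le T\lambda_k^2\big(\tfrac12+6\kappa L+O(1/\kappa)\big)\le V_0:=C_1\mu_k^2/\kappa$$

for a universal constant $C_1\ge1$. Take $t=\sqrt{\ln(3/\delta)/V_0}$, which satisfies (14) by (11). With $\varepsilon=V_0+2\sqrt{V_0\ln(3/\delta)}$, Markov's inequality gives $\Pr[\text{good},\ \mathcal L>\varepsilon]\le\delta/3$.

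Finally, let $E$ be any event of the trace, and put $x=\Pr[E,\ \text{good},\ \mathcal L\le\varepsilon]$. By (13), $(1-\delta/3)x\le e^\varepsilon\Pr'[E]$. Hence

$$\Pr[E]\le x+2\delta/3\le e^\varepsilon\Pr{}'[E]+\delta.$$

Since $V_0=100C_1\mu_k^2L/\gamma$ and $\delta\le1/2$, we have $\varepsilon\le\varepsilon_\delta(C\mu_k\sqrt{L/\gamma})$. This completes the proof of Theorem 4. ∎
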